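\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Instability of Phase Retrieval from Few Masks]{Phase Retrieval from Any Two Fourier Masks Is Exponentially Unstable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two masked Fourier transforms, such as those of a polynomial and its derivative, can determine every signal in $\C^N$ from $4N-4$ intensities. We prove that for large $N$ every pair of masks of modulus at most one has worst-case condition number at least $e^{cN}$, even if all frequencies are observed, and that this order is attained. The lower bound extends to any number of masks observed on fixed closed frequency sets of total normalized measure less than three. For independent complex Gaussian masks we show that, with probability tending to one, the condition number is at least $N^{cN}$ for three masks and at least $N^{c\log N}$ for four.
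\end{abstract}

\maketitle

\section{Introduction}
A diffraction experiment records the squared modulus of the Fourier transform of a signal. This does not determine the signal, and a standard remedy is to repeat the experiment after multiplying the signal by known masks. Two questions arise:

\begin{itemize}
\item[(a)] How many masks are needed to determine every signal up to a global phase?
\item[(b)] How many are needed to do so with a tolerable amplification of noise?
\end{itemize}

The answer to (a) is two. Philipp \cite{p} proved that a polynomial $p$ of degree less than $N$ is determined by $4N-4$ values of $|p|$ and $|p'|$ on the unit circle. These are the data of the masks $1$ and $j$, where $j$ indexes the coefficients. The count is the same as for generic frames \cite{cehv} and is optimal up to a logarithmic term \cite{hmw}. For uniqueness with random masks in higher dimensions, see \cite{f}.

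Let us review what is known about (b). Bodmann and Hammen \cite{bh} gave error bounds for a related system of $6N-3$ measurements, with constants that grow faster than exponentially in $N$. With random masks, PhaseLift recovers any fixed signal from $O(\log^4N)$ masks \cite{cls}. This was lowered to $O(\log^2N)$ in \cite{gkk} and to $O(\log N)$ in \cite{hl}, and stability at the last rate was shown in \cite{cjwx}. The $O(\log N)$ masks of \cite{bcm} determine all signals at once. On the negative side, random erasure masks fail to be injective unless their number is of order $\log N$ at least \cite{gkk}. Quantitative instability is known for particular kinds of measurements, such as band-limited samples \cite{ccd}, the Gabor transform \cite{ag}, locally supported masks \cite{imp} and the unmasked Fourier transform \cite{begm}. Balan and Wang \cite{bw} conjectured that every real frame with the minimal number $2N-1$ of vectors is exponentially unstable.

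These results leave open whether a good choice of two masks makes a scheme like that of \cite{p} stable. We show that no choice does.

Let $\T=\R/2\pi\Z$, and write $|\Omega|$ for the normalized measure of $\Omega\subset\T^\nu$. Signals and masks are complex functions on $\{0,\ldots,N-1\}^\nu$, and $\wh x(t)=\sum_jx_je^{ij\cdot t}$. Suppose that the mask $d_l$ is observed on the set $\Omega_l\subset\T^\nu$, $l=1,\ldots,L$, and put
$$
\Delta(x,y):=\max_l\,\sup_{t\in\Omega_l}\Big||\wh{d_lx}(t)|^2-|\wh{d_ly}(t)|^2\Big|.
$$
The {\em condition number} $\kappa\in[0,\infty]$ is the least constant such that
$$
\|xx^*-yy^*\|\le\kappa\,\Delta(x,y)\qquad\text{for all }x,y,
$$
where the norm is the operator norm. By the spectral theorem, $1/\kappa$ is the minimum of $\Delta(x,y)$ over orthogonal $x,y$ with $\|x\|=1\ge\|y\|$. Noise of size $1/\kappa$ can therefore make two orthogonal signals indistinguishable to every algorithm. Our main theorem is as follows.

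\begin{thm}\label{t:main}
Let $\Omega_1,\ldots,\Omega_L\subset\T^\nu$ be closed sets with
$$
|\Omega_1|+\cdots+|\Omega_L|<3.
$$
Then there are $c>0$ and $N_0$, depending only on these sets, such that $\kappa\ge e^{cN}$ for all $N\ge N_0$ and all masks $d_1,\ldots,d_L$ of modulus at most one.
\end{thm}

The theorem covers any two masks observed at all frequencies, and hence at any set of sample points. In particular it applies to the scheme of \cite{p}, after the second mask is divided by $N$. It also covers any three masks if a fixed open set of frequencies is missing, as it is behind a beam stop.

From now on, $\nu=1$ and $\Omega_l=\T$ unless we say otherwise. The next result shows that the best condition number of two masks is $e^{\Theta(N)}$.

\begin{thm}\label{t:upper}
The masks $d_1(j)=1$ and $d_2(j)=e^{-j/N}$ satisfy $\kappa\le e^{CN}$ for all $N\ge2$, with an absolute constant $C$.
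\end{thm}

Three fully observed masks yield $6N-3$ real numbers, and four yield $8N-4$. This is far above the count for injectivity, so one might expect random masks to be stable at this point. They are not. We call masks {\em Gaussian} if all their entries are independent standard complex Gaussian variables.

\begin{thm}\label{t:three}
There are absolute constants $c,C>0$ such that, for large $N$, three Gaussian masks satisfy $\kappa\ge N^{cN}$ with probability at least $1-CN^{-1/25}$.
\end{thm}

\begin{thm}\label{t:four}
There is an absolute constant $c>0$ such that, for large $N$, four Gaussian masks satisfy $\kappa\ge N^{c\log N}$ with probability at least $1-e^{-\sqrt N}$.
\end{thm}

Thus fewer than five Gaussian masks never give polynomial stability with high probability. This is not a failure of uniqueness: $\kappa$ is almost surely finite already for two such masks (see Section \ref{s:three}). All our bounds concern worst-case signals. We do not decide whether three or four specially designed, fully observed masks can be polynomially stable, and we make no claim about five or more fully observed masks.

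The usual way to exhibit instability is to find signals $u$ and $v$ whose measurements are nearly disjointly supported, and to compare $u+v$ with $u-v$. For arbitrary masks, a dimension count hides one signal on frequency sets of total measure less than one. This method therefore stops just short of two masks. We hide only $u$, and we choose it to be {\em short}. Then $\Re\big(\ol{\wh{d_lu}}\,\wh{d_lv}\big)$ has little more than half of its maximal degree, and $v$ can take care of a total measure close to two. For Theorems \ref{t:three} and \ref{t:four} we start from an accidental near-ambiguity on a few sites and correct it by exponentially decaying tails.

Theorems \ref{t:main} and \ref{t:upper} are proved in Section \ref{s:proof}. Sections \ref{s:three} and \ref{s:four} treat three and four masks.

\section{Proof of Theorems \ref{t:main} and \ref{t:upper}}\label{s:proof}
We need one lemma. It is a form of the classical time--bandwidth count \cite{s}, and its proof uses the familiar device of oversampling with a convergence factor \cite{ht}. The degree of a trigonometric polynomial on $\T^\nu$ is its maximal degree in a single variable.

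\begin{lem}\label{l:sampling}
Let $\Omega\subset\T^\nu$ be closed and $\varepsilon>0$. There is $c>0$ such that for every large $m$ there is a set $\Gamma\subset\T^\nu$ of at most $(|\Omega|+\varepsilon)(2m+1)^\nu$ points with the following property. Every trigonometric polynomial $f$ of degree at most $m$ that vanishes on $\Gamma$ satisfies
$$
\sup_\Omega|f|\le e^{-cm}\sup_{\T^\nu}|f|.
$$
\end{lem}
\begin{proof}
Let $\Omega^\rho$ be the closed $\rho$-neighbourhood of $\Omega$ in the maximum metric. Since $\Omega$ is closed, we can fix $\rho\in(0,1)$ with $(1+\rho)^\nu|\Omega^{2\rho}|\le|\Omega|+\varepsilon$. Put
$$
k:=\lfloor\rho m\rfloor,\qquad M:=2(m+k)+1\le(1+\rho)(2m+1).
$$
Let $G\subset\T^\nu$ be the grid of mesh $2\pi/M$, and let $\Gamma:=G\cap\Omega^\rho$. For large $m$, the cubes of side $2\pi/M$ centred at the points of $\Gamma$ lie in $\Omega^{2\rho}$. Hence $\#\Gamma\le M^\nu|\Omega^{2\rho}|$, which gives the bound on $\#\Gamma$.

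Let $f$ vanish on $\Gamma$ and fix $t\in\Omega$. The trigonometric polynomial
$$
g(s):=f(s)\prod_{i=1}^\nu\cos^{2k}\frac{s_i-t_i}2
$$
has degree at most $m+k$. By discrete Fourier inversion, each of its $M^\nu$ coefficients is bounded by $\max_G|g|$. Now $g$ vanishes on $\Gamma$, and every other point of $G$ has distance more than $\rho$ from $t$. Therefore
$$
|f(t)|=|g(t)|\le M^\nu\cos^{2k}(\rho/2)\,\sup|f|,
$$
and the claim follows for large $m$.
\end{proof}

We will use repeatedly that $x=(u+v)/\sqrt2$ and $y=(u-v)/\sqrt2$ satisfy
\begin{equation}\label{e:uv}
xx^*-yy^*=uv^*+vu^*,\qquad
|\wh{dx}|^2-|\wh{dy}|^2=2\Re\big(\ol{\wh{du}}\,\wh{dv}\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $\sigma:=\sum_l|\Omega_l|<3$. Cutting $\T^\nu$ into two slabs at a suitable place, we write $\Omega_l=\Omega_l'\cup\Omega_l''$ with closed sets such that
$$
\sum_l|\Omega_l'|=\frac\sigma3,\qquad\sum_l|\Omega_l''|=\frac{2\sigma}3.
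$$
Fix $\varepsilon,\beta\in(0,1)$ with
\begin{equation}\label{e:room}
\frac\sigma3+L\varepsilon<1,\qquad\Big(\frac{2\sigma}3+L\varepsilon\Big)(1+\beta)^\nu<2.
\end{equation}
Let $m:=\lfloor(N-1)/2\rfloor$ and $b:=\lfloor\beta m\rfloor$. Translating the index set does not change any intensity, so we may assume that it contains $\{-m,\ldots,m\}^\nu$.

Let $\Gamma_l'$ be the set that Lemma \ref{l:sampling} provides for $\Omega_l'$ and degree $b$. By \eqref{e:room}, these sets have fewer than $(2b+1)^\nu$ points in total. Hence there is a unit vector $u$, supported in $\{-b,\ldots,b\}^\nu$, such that $\wh{d_lu}$ vanishes on $\Gamma_l'$ for every $l$.

For $v$ supported in $\{-m,\ldots,m\}^\nu$, consider
$$
f_l:=\Re\big(\ol{\wh{d_lu}}\,\wh{d_lv}\big).
$$
This is a real trigonometric polynomial of degree at most $m+b$, and it depends on $v$ in a real-linear way. Let $\Gamma_l''$ be the set that Lemma \ref{l:sampling} provides for $\Omega_l''$ and degree $m+b$. We require that $v\perp u$ and that $f_l$ vanishes on $\Gamma_l''$ for every $l$. The number of real conditions is at most
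$$
2+\Big(\frac{2\sigma}3+L\varepsilon\Big)(1+\beta)^\nu(2m+1)^\nu.
$$
For large $m$ this is less than $2(2m+1)^\nu$, the real dimension of the space of all $v$. So a unit vector $v$ satisfies all the conditions.

Both $|\wh{d_lu}|$ and $|\wh{d_lv}|$ are bounded by $N^{\nu/2}$. Lemma \ref{l:sampling}, applied to $\wh{d_lu}$ on $\Omega_l'$ and to $f_l$ on $\Omega_l''$, gives $|f_l|\le N^\nu e^{-c'b}$ on $\Omega_l$, where $c'>0$ depends only on the sets. Since $u$ and $v$ are orthonormal, $\|uv^*+vu^*\|=1$. By \eqref{e:uv} we obtain $\kappa\ge e^{c'b}/(2N^\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
We write $A\lesssim B$ for $A\le e^{CN}B$ with an absolute $C$. Let $x\perp y$ and $\|x\|=1\ge\|y\|$, and put $\delta:=\Delta(x,y)$. We have to show $1\lesssim\delta$. Let $p$ and $q$ be the polynomials with coefficient vectors $x$ and $y$.

We first find a ray on which $p$ is not too small. Write $p(z)=\lambda\prod_i(z-s_i\zeta_i)$ with $s_i\ge0$ and $|\zeta_i|=1$. Expanding the product shows that $|\lambda|\prod_i\max(1,s_i)\ge2^{-N}$. By the maximum principle there is $\zeta$ with $|\zeta|=1$ and $\prod_i|\zeta-\zeta_i|\ge1$. For $\rho>0$ we have
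$$
|\rho\zeta-s_i\zeta_i|^2=(\rho-s_i)^2+\rho s_i|\zeta-\zeta_i|^2\ge\Big(\frac{\rho+s_i}2\Big)^2|\zeta-\zeta_i|^2 .
$$
Hence $1\lesssim|p(\rho\zeta)|$ for $e^{-2}\le\rho\le e^2$.

Put $r:=e^{-1/N}$. For $s\in\{1,r\}$, the function
$$
p(z)\ol{p(s^2/\ol z)}-q(z)\ol{q(s^2/\ol z)}
$$
is a Laurent polynomial in $z$ with exponents of modulus less than $N$. It is bounded by $\delta$ on $|z|=s$, so its modulus is $\lesssim\delta$ for $e^{-2}\le|z|\le e^2$. For $|k|\le N$ let $z_k:=r^{2k}\zeta$ and $w_k:=q(z_k)/p(z_k)$. Then $|w_k|\lesssim1$. For $0\le k<N$, the numbers
$$
\varepsilon_k:=w_k\ol{w_{-k}}-1,\qquad\varepsilon_k':=w_{k+1}\ol{w_{-k}}-1
$$
have modulus $\lesssim\delta$. Since $w_{k+1}-w_k=w_k\varepsilon_k'-w_{k+1}\varepsilon_k$, we conclude that $|q-w_0p|\lesssim\delta$ at $z_0,\ldots,z_{N-1}$.

These nodes lie in the closed unit disc and satisfy $|z_i-z_k|\ge|i-k|/(4N)$. On the unit circle, their Lagrange polynomials are thus bounded by $(8N)^{N-1}/(k!\,(N-1-k)!)\lesssim1$. It follows that $|w_0|\le\|y-w_0x\|\lesssim\delta$. Together with $|w_0|\lesssim1$ this gives $1=|w_0|^2-\varepsilon_0\lesssim\delta$.
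\end{proof}

\section{Three Random Masks}\label{s:three}
We begin by explaining why two Gaussian masks are almost surely injective, using an argument of the type found in \cite{hmw}. If $\Delta(x,y)=0$, the entries on each diagonal of $Z=xx^*-yy^*$ satisfy two linear equations, one for each mask. Almost surely, the columns of each such system are nonzero and pairwise independent. So a nonzero diagonal has at least three nonzero entries. The outermost nonzero diagonal would then produce a nonzero triangular $3\times3$ minor, which is impossible. Hence $Z=0$, and $\kappa<\infty$ by compactness.

We shall therefore construct exact ambiguities with infinite support and truncate them. For $\beta>0$ and a sequence $u$ on $\Z$, put
$$
\|u\|_\beta:=\sum_j|u_j|e^{\beta|j|}.
$$
For a function on $\T$, the same symbol denotes the norm of its sequence of Fourier coefficients. Let $u^R$ be the restriction of $u$ to $|j|\le R$, and let $e_j$ be the unit sequences. Below, $c$ and $C$ are positive absolute constants and $N$ is large.

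\begin{lem}\label{l:weights}
If $|d(j)|\le M$ for all $j\in\Z$, then
\begin{align*}
\big\|\ol{\wh{du}}\,\wh{dv}\big\|_\beta&\le M^2\|u\|_\beta\|v\|_\beta,\\
\sup_\T\Big|\ol{\wh{du}}\,\wh{dv}-\ol{\wh{du^R}}\,\wh{dv^R}\Big|&\le2M^2e^{-\beta R}\|u\|_\beta\|v\|_\beta .
\end{align*}
\end{lem}
\begin{proof}
The first bound follows from $|j-k|\le|j|+|k|$. The second follows from $\sum_{|j|>R}|u_j|\le e^{-\beta R}\|u\|_\beta$ and the same estimate for $v$.
\end{proof}

Fix the parameters
$$
R:=\lfloor N/10\rfloor,\quad M:=\log N,\quad\eta:=N^{-0.64},\quad\Lambda:=N^{0.26},\quad e^\beta:=N^{0.001}.
$$
We consider pairs $(s,s')$ of multiples of $7$ with $s\in[N/5,3N/10]$ and $s'\in[7N/10,4N/5]$. The windows of radius $R$ around $s$ and $s'$ are disjoint. For $|j|\le R$ put
$$
a(j):=\big(d_l(s+j)\big)_{l=1}^3,\qquad b(j):=\big(d_l(s'+j)\big)_{l=1}^3 .
$$
Products and moduli of vectors in $\C^3$ are taken entrywise. For $n\ge1$, define the $3\times4$ matrix
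$$
G_n:=\Big(\ol{a(0)}a(n),\ \ a(0)\ol{a(-n)},\ \ -\ol{b(0)}b(n),\ \ -b(0)\ol{b(-n)}\Big).
$$
For $k\in\C^4$, define
$$
q_n(k):=|a(n)|^2|k_1|^2+|a(-n)|^2|k_2|^2-|b(n)|^2|k_3|^2-|b(-n)|^2|k_4|^2\in\R^3 .
$$

Let $f_1,f_2,f_3$ be the standard basis of $\C^3$, with indices taken modulo $3$. Our {\em model} for the sites $|j|\le3$ is
$$
a(0)=b(0)=(1,1,1)^T,\quad a(\pm n)=f_n,\quad b(n)=f_{n+1},\quad b(-n)=f_{n+2},
$$
where $n=1,2,3$. In the model, $G_n$ has smallest singular value $1$, its kernel is spanned by $k=(1,-1,0,0)^T$, and $q_n(k)=2f_n$. By continuity there is an absolute $\theta\in(0,1/2)$ with the following property. If all entries at $|j|\le3$ are within $\theta$ of the model, then $G_1,G_2,G_3$ have smallest singular values at least $1/2$, and they have kernel vectors $k^{(n)}$ with $|k^{(n)}|\le2$ such that
\begin{equation}\label{e:W}
W:=\big(q_1(k^{(1)}),q_2(k^{(2)}),q_3(k^{(3)})\big)\quad\text{satisfies}\quad\big\|W^{-1}-\tfrac12I\big\|_{\infty\to\infty}\le\tfrac1{20}.
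\end{equation}
We call $(s,s')$ {\em matched} if the entries at $|j|\le3$ are within $\theta$ of the model and
\begin{equation}\label{e:match}
\mu:=|b(0)|^2-|a(0)|^2\in[\eta,2\eta]^3 .
\end{equation}
We call it {\em good} if, in addition, the smallest singular value of $G_n$ is at least $1/\Lambda$ for $4\le n\le R$.

\begin{lem}\label{l:good}
A good pair exists with probability at least $1-CN^{-1/25}$.
\end{lem}
\begin{proof}
Let $Y$ be the number of matched pairs. Being matched depends only on the two blocks of seven sites around $s$ and $s'$, and distinct blocks are disjoint. A pair is matched with probability at least $c\eta^3$. Conditionally on either block, this probability is at most $\eta^3$, because an annulus $\{\alpha\le|z|^2\le\alpha+\eta\}$ has Gaussian measure at most $\eta$. Thus
$$
\mathbb EY\ge cN^2\eta^3=cN^{0.08},\qquad\operatorname{Var}Y\le\mathbb EY+CN^3\eta^6 .
$$
By Chebyshev's inequality, $Y\ge\mathbb EY/2$ with probability at least $1-CN^{-0.08}$.

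Now condition on the two blocks of a matched pair. For $n\ge4$, the entries of $G_n$ are independent centred complex Gaussians with variances in $[1/4,4]$. If the smallest singular value is less than $1/\Lambda$, then some row lies within $\sqrt3/\Lambda$ of the span of the other two. That span has complex codimension at least two in $\C^4$, so the probability is at most $C\Lambda^{-4}$. The expected number of matched pairs that are not good is therefore at most $CN\Lambda^{-4}\,\mathbb EY=CN^{-0.04}\,\mathbb EY$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:three}]
We may assume that a good pair exists and that all mask entries have modulus at most $M$. Extend $a$ and $b$ to $\Z$ by $a(\pm n):=a(\pm1)$ and $b(\pm n):=b(\pm1)$ for $n>R$. Then every $G_n$, $n\ge1$, has a right inverse $S_n$ of norm at most $\Lambda$.

We look for $x=e_0+h$ and $y=e_0+g$, with $h_0=g_0=0$, such that
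\begin{equation}\label{e:exact}
|\wh{a_lx}|^2=|\wh{b_ly}|^2\quad\text{on }\T,\qquad l=1,2,3.
\end{equation}
Put $\xi_n:=(h_n,\ol{h_{-n}},g_n,\ol{g_{-n}})^T$ and $\|\xi\|:=\sum_{n\ge1}|\xi_n|e^{\beta n}$. Let $B_n(\xi)\in\C^3$ be the vector of the $n$-th Fourier coefficients of $|\wh{a_lh}|^2-|\wh{b_lg}|^2$. Comparing coefficients, we see that \eqref{e:exact} is equivalent to
\begin{equation}\label{e:system}
G_n\xi_n+B_n(\xi)=0\quad(n\ge1),\qquad B_0(\xi)=\mu .
\end{equation}
Here $B_0(\xi)=\sum_{n\ge1}q_n(\xi_n)$. By Lemma \ref{l:weights},
\begin{equation}\label{e:lip}
\sum_{n\ge0}|B_n(\xi)-B_n(\xi')|e^{\beta n}\le CM^2\big(\|\xi\|+\|\xi'\|\big)\|\xi-\xi'\|.
\end{equation}

For $\tau\in[0,2\eta]^3$ let $\xi^\tau_n:=\sqrt{\tau_n}\,k^{(n)}$ for $n\le3$, and $\xi^\tau_n:=0$ for $n>3$. Then $G_n\xi^\tau_n=0$, $B_0(\xi^\tau)=W\tau$, and
$$
\|\xi^\tau\|\le r:=9\sqrt\eta\,e^{3\beta}=9N^{-0.317}.
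$$
Since $\Lambda M^2r\to0$, it follows from \eqref{e:lip} that
$$
\zeta\mapsto\big(-S_nB_n(\xi^\tau+\zeta)\big)_{n\ge1}
$$
is a contraction of the ball $\|\zeta\|\le r$ into itself, uniformly in $\tau$. Its fixed point $\zeta^\tau$ depends continuously on $\tau$ and satisfies $\|\zeta^\tau\|\le C\Lambda M^2r^2$. The sequence $\xi=\xi^\tau+\zeta^\tau$ solves the equations in \eqref{e:system} for all $n\ge1$.

It remains to choose $\tau$. By \eqref{e:lip}, the continuous function $E(\tau):=B_0(\xi^\tau+\zeta^\tau)-W\tau$ satisfies
$$
|E(\tau)|\le C\Lambda M^4r^3\le CN^{-0.691}\log^4N=o(\eta).
$$
By \eqref{e:W} and \eqref{e:match}, $W^{-1}\mu\in[0.4\eta,1.1\eta]^3$. Hence $\tau\mapsto W^{-1}(\mu-E(\tau))$ maps $[0,2\eta]^3$ into itself. Brouwer's theorem provides a fixed point, and for this $\tau$ the last equation in \eqref{e:system} holds too.

We have found a solution of \eqref{e:exact} with $\|x\|_\beta,\|y\|_\beta\le2$. Let $\tilde x$ and $\tilde y$ be the translates of $x^R$ and $y^R$ to the centres $s$ and $s'$. They have disjoint supports and $\tilde x_s=1$, so $\|\tilde x\tilde x^*-\tilde y\tilde y^*\|\ge1$. By Lemma \ref{l:weights},
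$$
\Delta(\tilde x,\tilde y)\le16M^2e^{-\beta R}\le N^{-cN}.\qedhere
$$
\end{proof}

\section{Four Random Masks}\label{s:four}
With four masks the matrices $G_n$ would be square, and the kernel vectors used above would be lost. We use a different model, in which the linearized equations are first-order recursions. Their growth is governed by random walks, as for chains with random hopping \cite{er}, and we select a place where all these walks drift downwards.

For the moment, let $d_1,\ldots,d_4$ be bounded sequences on $\Z$. Put
$$
c_1:=0,\quad c_2:=3,\quad c_3:=1,\quad c_4:=4.
$$
Let $d_l^\circ$ agree with $d_l$ outside $\{0,1,3,4\}$, and let $d_l^\circ(c_k):=\delta_{kl}$. We shall solve
\begin{equation}\label{e:F}
F_l(g,h):=2\Re\big(\ol{\wh{d_lu}}\,\wh{d_lv}\big)=0,\qquad l=1,\ldots,4,
\end{equation}
where $u=e_0+e_3+g$ and $v=e_1+e_4+h$. If $d_l$ is replaced by $d^\circ_l$, then $F$ vanishes at $(0,0)$, and its linear part $T$ is given by
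$$
T_l=2\Re\big(e^{-ic_lt}\,\wh{d_l^\circ h}\big)\quad(l=1,2),\qquad
T_l=2\Re\big(e^{-ic_lt}\,\wh{d_l^\circ g}\big)\quad(l=3,4).
$$
For $l=1,2$ and $n\ge0$, the $n$-th Fourier coefficient of $T_l$ is
\begin{equation}\label{e:edge}
d_l^\circ(c_l+n)h_{c_l+n}+\ol{d_l^\circ(c_l-n)h_{c_l-n}}.
\end{equation}

We regard $\{c_l-n,c_l+n\}$ as an edge of colour $l$ and length $n$, which is a loop if $n=0$. Following the colours $1$ and $2$ alternately, we partition $\Z\setminus\{1,4\}$ into six rays:
\begin{align*}
&(0,6,-6,12,\ldots),&&(-1,7,-7,13,\ldots),&&(-4,10,-10,16,\ldots),\\
&(3,-3,9,-9,\ldots),&&(5,-5,11,-11,\ldots),&&(2,-2,8,-8,\ldots).
\end{align*}
Each vertex $j_k$ of a ray $(j_0,j_1,\ldots)$ has an {\em incoming} edge. For $k\ge1$ it is $\{j_{k-1},j_k\}$. For $k=0$ it is the loop at $0$ or $3$ in the first column, the edge to $1$ in the second column, and the edge to $4$ in the third. Every edge of colour $1$ or $2$ is incoming for exactly one vertex.

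The reflection $j\mapsto4-j$ gives six rays for the colours $3$ and $4$, which partition $\Z\setminus\{0,3\}$. On all twelve rays, both $|j_k|$ and the length of the incoming edge at $j_k$ differ from $3k$ by at most $15$. Let $\alpha_k$ be the value at $j_k$ of the mask $d_l^\circ$ whose colour is incoming there. Let $\alpha_k'$ be the value at $j_k$ of the other mask of the same pair.

We equip pairs $(g,h)$, and quadruples of real-valued functions on $\T$, with the sum of the norms $\|\cdot\|_\beta$.

\begin{lem}\label{l:inverse}
Let $H\ge1$ and $\beta:=1/(6H)$. Suppose that on each of the twelve rays
\begin{equation}\label{e:drift}
|\alpha_k|\ge e^{-H},\qquad\prod_{m=i}^{k-1}\frac{|\alpha_m'|}{|\alpha_m|}\le6\,e^{6H-(k-i)/H}\qquad(0\le i\le k).
\end{equation}
Then $T$ has a real-linear right inverse $S$ of norm at most $CHe^{7H}$.
\end{lem}
\begin{proof}
By symmetry it suffices to solve $T_1=f_1$ and $T_2=f_2$ for $h$. Put $h_1=h_4=0$. By \eqref{e:edge}, the equation attached to the incoming edge at $j_k$, $k\ge1$, reads
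$$
\alpha_kh_{j_k}+\ol{\alpha_{k-1}'h_{j_{k-1}}}=\varphi_k,
$$
where $\varphi_k$ is the corresponding Fourier coefficient of $f_1$ or $f_2$, or its conjugate. For $k=0$ the equation is $\alpha_0h_{j_0}=\varphi_0$, except at a loop. At a loop it is $2\Re h_{j_0}=\varphi_0$ with $\varphi_0$ real, and we take $h_{j_0}=\varphi_0/2$.

Solving successively along each ray satisfies all the equations. By \eqref{e:drift},
$$
|h_{j_k}|\le6\,e^{7H}\sum_{i=0}^k|\varphi_i|e^{-(k-i)/H}.
$$
The weights belonging to $h_{j_k}$ and to $\varphi_k$ are both within a constant factor of $e^{k/(2H)}$. Multiplying by this weight and summing over $k$ gives the claim.
\end{proof}

From now on, $H:=\lfloor(\log N)/2000\rfloor$, $\beta:=1/(6H)$ and $\eta:=N^{-1/100}$.

\begin{lem}\label{l:place}
With probability at least $1-e^{-\sqrt N}$, four Gaussian masks can be translated, and then redefined on $\{j\in\Z:|j|>R\}$ for some $R\ge c\log^3N$, so that the following holds. The window $|j|\le R$ lies in the translated index set, $|d_l|\le H$ and $|d_l-d_l^\circ|\le\eta$ on $\Z$, and \eqref{e:drift} holds on all twelve rays.
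\end{lem}
\begin{proof}
Fix a position of the origin. The sixteen mask entries at $0,1,3,4$ are within $\eta$ of the model values with probability at least $c\eta^{32}=cN^{-0.32}$. Eight rays start at a vertex outside $\{0,1,3,4\}$. For these we require $|\alpha_0|,|\alpha_0'|\in[1,2]$, which has constant probability. On the other four rays, $\alpha_0=1$ and $\alpha_0'=0$.

For $k\ge1$ and all twelve rays, the numbers $\alpha_k,\alpha_k'$ are distinct mask entries, none of which has been used so far. The increments $X_k:=\log|\alpha_k'/\alpha_k|$ are therefore independent and identically distributed, with mean zero and finite positive variance. Divide the indices $k\ge1$ of each ray into blocks of length $H^2$. Call a block {\em descending} if
\begin{itemize}
\item the partial sums of its increments lie in $[-3H,H]$,
\item the sum of all its increments is at most $-H$, and
\item all its $|\alpha_k|$ and $|\alpha_k'|$ lie in $[e^{-H},H]$.
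\end{itemize}
The third condition has probability tending to one. By Donsker's invariance principle \cite{b}, the rescaled partial sums converge in law to a Brownian motion, for which the first two conditions have positive probability. So a block is descending with probability at least some absolute $p_0\in(0,1)$.

Put $J:=\lfloor\log N/(120\log(1/p_0))\rfloor$ and $n:=JH^2$. The first $J$ blocks of all twelve rays are descending with probability at least $p_0^{12J}\ge N^{-0.1}$. Altogether, our requirements have probability at least $cN^{-0.42}$, and they involve only the sites $|j|\le3n+15$. There is room for $cN/\log^3N$ disjoint windows of this size. With probability at least $1-e^{-\sqrt N}$, the requirements hold in one of them.

In that window, redefine $\alpha_k:=1$ and $\alpha_k':=e^{-1/H}$ for all $k>n$. This changes no entry with $|j|\le R:=2n$. For $1\le i\le k\le n+1$, the range $i\le m<k$ contains at least $(k-i)/H^2-2$ full blocks, and the incomplete blocks contribute at most $4H$ to the sum of the increments. Hence
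$$
\sum_{m=i}^{k-1}X_m\le6H-\frac{k-i}H .
$$
By the redefinition, this inequality extends to all $1\le i\le k$. Since $|\alpha_0'/\alpha_0|\le2$, we obtain \eqref{e:drift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:four}]
We work with the masks from Lemma \ref{l:place}. By Lemma \ref{l:inverse}, $T$ has a right inverse with $\|S\|\le e^{8H}\le N^{0.004}$.

Put $r:=\sqrt\eta=N^{-0.005}$. The map $F-T$ consists of the quadratic term for the masks $d_l^\circ$ and the terms caused by $d_l-d_l^\circ$. By the estimate in Lemma \ref{l:weights}, we have $\|F(0,0)\|\le C\eta$, and $F-T$ has Lipschitz constant at most $CH^2(r+\eta)$ on the ball of radius $r$. Consequently, $-S\circ(F-T)$ is a contraction of this ball into itself. Its fixed point $(g,h)$ satisfies $T(g,h)=-(F-T)(g,h)$, which is \eqref{e:F}.

The truncations $u^R$ and $v^R$ are supported where the masks have not been changed. They lie within $r$ of $e_0+e_3$ and $e_1+e_4$, so $\|u^R(v^R)^*+v^R(u^R)^*\|\ge1$. By \eqref{e:uv} and Lemma \ref{l:weights}, the signals $x,y=(u^R\pm v^R)/\sqrt2$ satisfy
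$$
\Delta(x,y)\le CH^2e^{-\beta R}.
$$
As $\beta R\ge c\log^2N$, the theorem follows.
\end{proof}

\end{document}
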